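# Channel capacity and the error variance in a high-dimensional linear model with feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural lasso estimates the error variance of a linear model under no condition on the design beyond a normalization. Its guarantee survives when each row of the design is chosen after seeing the earlier responses. We determine the best accuracy attainable under such feedback, for Gaussian errors with standard deviation in $[1,2]$ and an arbitrary compact set $\Theta$ of coefficient vectors. Let $C$ be the Shannon capacity of the Gaussian channel with input set $n^{1/2}\Theta$. If $\Theta$ has bounded diameter and $n^{1/2}\ll C\ll n$, the minimax mean absolute relative error is asymptotic to $C/n$, with constant one. This holds in any dimension under conditional second and fourth moment bounds on the rows, and for $p=o(n)$ under the single condition $X^\top X\preceq nI$. Under the weaker condition $E(X^\top X)\preceq nI$, the minimax risk is of order $\min(1,C/n+n^{-1/2})$ for every $\Theta$ of bounded diameter. The lower bound comes from an explicit design rule that makes a nearly capacity-achieving code indistinguishable from extra noise. For an $\ell_1$ ball of radius $R\ge1$, we deduce that the natural lasso is rate optimal over column-normalized designs with feedback, provided its rate tends to zero and $p\ge(Rn^{1/2})^{1+\zeta}$ for a fixed $\zeta>0$.

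## 1 Introduction

Consider the linear model
$$
y_t=x_t^\top\beta^*+\sigma\epsilon_t,\qquad \epsilon_t\sim N(0,1),\qquad t=1,\dots,n, \tag{1}
$$
with response vector $y\in\mathbb R^n$ and design matrix $X\in\mathbb R^{n\times p}$, whose rows are $x_t^\top$. Tests and confidence intervals in this model require an estimate of $\sigma^2$, and many have been proposed for large $p$ (Fan et al., 2012; Sun and Zhang, 2012; Dicker, 2014; Reid et al., 2016). Most of their guarantees restrict the design. Yu and Bien (2019) avoid such restrictions with the natural lasso,
$$
\hat\sigma^2_\lambda=\min_{\beta}\left(\frac1n\|y-X\beta\|_2^2+2\lambda\|\beta\|_1\right). \tag{2}
$$
Assuming only that the columns of $X$ are normalized, they bound its relative error by a multiple of $\sigma^{-1}\|\beta^*\|_1(n^{-1}\log p)^{1/2}+n^{-1/2}$. They leave open whether this rate is the best possible.

Their proof rests on a deterministic inequality, so it does not even need $X$ to be fixed in advance. It applies when $x_t$ depends on $y_1,\dots,y_{t-1}$, as happens in time series, adaptive experiments and control. We call such dependence *feedback*. This paper asks how accurately $\sigma^2$ can be estimated when the size of the design is bounded but the feedback is unrestricted.

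Without feedback, estimating $\sigma^2$ can be much easier than estimating $\beta^*$. Least squares attains the rate $n^{-1/2}$ for every fixed design with $p\le n/2$. For Gaussian rows with known covariance and a bounded signal, the estimator of Dicker (2014) is consistent when $p=o(n^2)$. Lower bounds for sparse coefficients are given by Verzelen and Gassiat (2018) for Gaussian designs, and by Comminges et al. (2021) for the sequence model.

With feedback, Lai and Wei (1982) give conditions for consistency of the least-squares variance estimator when $p$ is fixed. Mikusheva and Sølvsten (2023) show that this estimator can be inconsistent when $p$ is proportional to $n$. Khamaru et al. (2021) and Lin et al. (2023) study the cost of feedback for estimating individual coefficients.

We show that one number governs the problem, whatever the set $\Theta$ known to contain $\beta^*$. It is the capacity
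$$
C=C(\Theta)=\max_{\pi}\ I(\beta;\,n^{1/2}\beta+Z),\qquad \beta\sim\pi,\quad Z\sim N(0,I_p), \tag{3}
$$
where $\pi$ ranges over distributions on $\Theta$ and $I$ is mutual information in nats. Suppose that $\sigma\in[1,2]$, that $\Theta$ has bounded diameter and that $n^{1/2}\ll C\ll n$. Over two classes of designs defined in Section 2, one of which allows $p\gg n$, the minimax risk is then $\{1+o(1)\}C/n$. No convexity, symmetry or sparsity of $\Theta$ is needed.

The upper bound, in Section 3, borrows from the natural lasso the idea of reading the variance off the value of a likelihood criterion. The lower bound, in Section 4, is the main work. It constructs a design under which a signal from $\Theta$ looks like an increase of almost $2C/n$ in the error variance. Section 5 treats $\ell_1$ balls and sparse vectors, and answers the optimality question of Yu and Bien for designs with feedback.

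## 2 Design rules and capacity

Let $\mathcal F_t$ be generated by $(x_1,y_1,\dots,x_t,y_t)$. We assume that $\epsilon_t$ is independent of $(\mathcal F_{t-1},x_t)$. A *design rule* is a sequence of kernels giving the law of $x_t$ given $\mathcal F_{t-1}$. Fixed designs and independent rows are special cases. We use four classes of rules:

- $\mathcal D_{\rm gram}$: $X^\top X\preceq nI$ almost surely.
- $\mathcal D_{\rm reg}(L)$, for $L\ge1$: almost surely, $\sum_t\|E(x_tx_t^\top\mid\mathcal F_{t-1})\|_{\rm op}\le n$, and $E\{(u^\top x_t)^4\mid\mathcal F_{t-1}\}\le L$ for all $t$ and all unit vectors $u$.
- $\mathcal D_{\rm mean}$: $E(X^\top X)\preceq nI$ at every parameter value. This class contains the first two.
- $\mathcal D_{\rm col}$: every column satisfies $\|X_j\|_2^2\le n$ almost surely.

A bound by $nG$ in place of $nI$, with $G$ positive definite, is handled by replacing $\Theta$ with $G^{1/2}\Theta$. For a compact $\Theta\subset\mathbb R^p$, the minimax risk is
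$$
\mathcal R(\Theta,\mathcal D)=\inf_{\hat\sigma^2}\ \sup\ E\left|\frac{\hat\sigma^2}{\sigma^2}-1\right|,
$$
where the supremum is over rules in $\mathcal D$, $\beta^*\in\Theta$ and $\sigma\in[1,2]$. Thus (3) is computed at the smallest admissible noise level.

Limits are taken as $n\to\infty$, with $p$, $\Theta$ and $L$ depending on $n$. Let $d>0$ be the Euclidean diameter of $\Theta$. Our only condition on $\Theta$ is
$$
C\log^2(2+nd^2/C)=o(n). \tag{4}
$$
When $d$ is bounded, (4) is the same as $C=o(n)$. When $d$ grows polynomially in $n$, it follows from $C=o(n/\log^2n)$. The exact constant is obtained for the following classes:
$$
\mathcal D=\mathcal D_{\rm reg}(L)\ \text{ with } L\to\infty,\ LC=o(n);\qquad\text{or}\qquad \mathcal D=\mathcal D_{\rm gram}\ \text{ with } p=o(n). \tag{5}
$$
The first case places no restriction on $p$.

**Theorem 1.** *Assume (4).*

1. *$\mathcal R(\Theta,\mathcal D_{\rm mean})\asymp C/n+n^{-1/2}$.*
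2. *If $C/n^{1/2}\to\infty$ and $\mathcal D$ satisfies (5), then*
$$
\mathcal R(\Theta,\mathcal D)=\{1+o(1)\}\frac Cn .
$$

**Corollary 2.** *If $d$ is bounded, then, with no condition on $C$,*
$$
\mathcal R(\Theta,\mathcal D_{\rm mean})\asymp\min(1,\,C/n+n^{-1/2}).
$$
*In particular, a uniformly consistent estimator exists if and only if $C=o(n)$, and the rate $n^{-1/2}$ is attainable if and only if $C=O(n^{1/2})$.*

All proofs are in the Appendices. Up to constant factors, $C$ can be computed from the covering numbers of $\Theta$; see Yang and Barron (1999) and Mourtada (2023, §4.3).

## 3 The mixture estimator of error variance

The natural lasso equals $e^{-1}$ times the power $-2/n$ of a maximized penalized likelihood. We replace the maximum by an integral. For a prior $\pi$ on $\mathbb R^p$, let
$$
\tilde\sigma^2_\pi=e^{-1}\left\{\frac12\int_1^3\!\!\int\varsigma^{-n}\exp\left(-\frac{\|y-X\beta\|_2^2}{2\varsigma^2}\right)\pi(d\beta)\,d\varsigma\right\}^{-2/n}. \tag{6}
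$$
The next lemma compares (6) with the oracle that observes the errors.

**Lemma 3.** *For any design rule, any $\pi$ and $\beta^*$, and any $\sigma\in[1,2]$,*
$$
n\log(\tilde\sigma^2_\pi/\sigma^2)=\|\epsilon\|_2^2-n+2\Lambda,\qquad E(\Lambda_-)\le1,\qquad \Lambda\le\Lambda_0+\log(2en),
$$
*where*
$$
\Lambda_0=-\log\int\exp\left\{\frac{\epsilon^\top X(\beta-\beta^*)}{\sigma}-\frac{\|X(\beta-\beta^*)\|_2^2}{2\sigma^2}\right\}\pi(d\beta).
$$

The quantity $\Lambda_0$ is the excess code length of a Bayes mixture, familiar from universal coding. Take $\pi=\pi^*$, a maximizer in (3). For rules in $\mathcal D_{\rm gram}$ or $\mathcal D_{\rm reg}(L)$, we show that feedback cannot push $\Lambda_0$ much above $C$. The bias of $\log\tilde\sigma^2_{\pi^*}$ then lies essentially in $[0,2C/n]$, and we subtract the midpoint. Let $\hat\sigma^2_\Theta$ be $e^{-C/n}\tilde\sigma^2_{\pi^*}$ truncated to $[1,4]$.

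From now on $\bar C=C+10$, and $\kappa$ is a universal constant whose value may change from line to line.

**Theorem 4.** *Let $\Theta$ be compact, $\beta^*\in\Theta$ and $\sigma\in[1,2]$. For every rule in $\mathcal D_{\rm reg}(L)$,*
$$
E\left|\frac{\hat\sigma_\Theta^2}{\sigma^2}-1\right|\le\frac Cn+\kappa\left(\frac{\bar C^{2/3}}n+\frac{L\bar C^2}{n^2}+\frac1{n^{1/2}}\right).
$$
*The same bound holds with $L=1$ for every rule in $\mathcal D_{\rm gram}$. For every rule in $\mathcal D_{\rm mean}$, the risk is at most $\kappa(C/n+n^{-1/2})$.*

These bounds hold for all $n$ and $p$, and the estimator does not use the design rule. It does use $\Theta$, and we do not claim that it can be computed quickly.

## 4 A least favourable design

### 4.1 Formulation

Suppose that $\sigma=1$ and that $\beta^*$ is drawn from a prior. Choose $x_t$ orthogonal to the current posterior mean, and scale it so that $x_t^\top\beta^*$ has posterior variance $c$. Then $y_t$ has conditional mean zero and conditional variance $1+c$, just as if $\beta^*=0$ and $\sigma^2=1+c$.

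For a Gaussian prior the two laws coincide. This is the mechanism of the feedback code of Schalkwijk and Kailath (1966); see also Shayevitz and Feder (2011). Khamaru et al. (2021) use a related cancellation in their lower bound for a coefficient.

A general $\Theta$ need not carry a nearly Gaussian prior that comes close to capacity, and two difficulties arise. First, the predictive laws must be so nearly Gaussian that their Kullback–Leibler errors *sum* to $o(1)$ over $n$ steps. Second, the rule must extract almost all of the capacity before it exhausts the allowed size of the design.

Fix $\beta_0\in\Theta$. Replacing $y_t$ by $y_t-x_t^\top\beta_0$, we may take $\beta_0=0$. Write $b=n^{1/2}\beta$, $B=n^{1/2}\Theta$ and $a_t=n^{-1/2}x_t$. Our prior is uniform on the following code.

**Lemma 5.** *If $C\to\infty$, then $B$ has a subset of size $M$, with $\log M=\{1-o(1)\}C$, such that $H(b\mid b+Z)=o(C)$ when $b$ is uniform on the subset. Here $H$ denotes Shannon entropy.*

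### 4.2 Algorithm

Fix $\eta\in(0,1/2)$ and put
$$
c=\frac{2(1-\eta)C}{n},\qquad J=2+\left\lceil\log_2\left(1+\frac{nd^2}{\eta C}\right)\right\rceil,\qquad K=J^{1/2}c^{-1/4}.
$$
The rule maintains a distribution $\pi$ on the code, a subspace $V$, a squared radius $\rho$ and a remaining budget $v$. We write $\pi(f)$ for the mean of $f$ under $\pi$, and $\phi$ for the standard normal density.

**Algorithm 1.** Start with $\pi$ uniform on the code, $V=\mathbb R^p$, $\rho=nd^2$ and $v=1$. Repeat the following until $n$ rows have been produced.

Let $\Pi$ be the orthogonal projection onto $V\cap\pi(b)^\perp$, and let $\tau=\pi(\|\Pi b\|_2^2)$. Carry out the first step that applies.

1. *Halt.* If $v\tau\le\eta C$, set all remaining rows to zero.
2. *Prune.* If $\tau<\rho/K$, condition $\pi$ on $\{\|\Pi b\|_2^2\le\rho/2\}$, replace $V$ by the range of $\Pi$, and halve $\rho$.
3. *Sample.* Put $h=c/\tau$, draw the next row $a\sim N(0,h\Pi)$ and observe its response $y$. Reweight $\pi$ by $\phi(y-a^\top b)$, and replace $v$ by $v-h$.

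Pruning keeps the support of $\pi$ comparable in size to its spread. The rule uses only past data and independent randomization.

### 4.3 Theoretical results

**Theorem 6.** *Assume (4) and $C/n^{1/2}\to\infty$. Fix $\eta\in(0,1/2)$ and let $\beta_0$ be any point of $\Theta$. Under Algorithm 1, the total variation distance between the following two laws of $(X,y)$ tends to zero:*

- *$\beta^*=\beta_0$ and $\sigma^2=1+2(1-\eta)C/n$;*
- *$\beta^*$ is uniform on the code and $\sigma^2=1$.*

The same rule is used under both hypotheses. Our lower bounds therefore hold even for a statistician who knows how the data were collected.

Since $\beta_0$ is arbitrary, Theorem 6 also gives the price of not knowing $\Theta$, which is a factor of two.

**Corollary 7.** *Under the assumptions of Theorem 1(2), the following hold.*

1. *Suppose that an estimator has risk $o(C/n)$ at some $\beta_0\in\Theta$, uniformly over $\mathcal D$ and $\sigma$. Then its maximum risk over $\Theta$ is at least $\{2-o(1)\}C/n$.*
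2. *Suppose that $\Theta$ belongs to a given list of at most $\exp(n^{1/2})$ compact sets. There is an estimator, depending only on the list, whose risk is at most $\{2+o(1)\}C/n$ on $\Theta$ and is $O(n^{-1/2})$ on every singleton in the list.*

## 5 Bounded $\ell_1$ norm and sparsity

Let $\Theta_R=\{\beta:\|\beta\|_1\le R\}$ and $s=Rn^{1/2}$. Define
$$
\Gamma=\begin{cases}s\{\log(ep/s)\}^{1/2},&s\le p,\\ p\log(es/p),&s>p.\end{cases}
$$

**Theorem 8.** *Assume $1\le R\le p^{1/2}$ and $\Gamma=o(n)$.*

1. *$\mathcal R(\Theta_R,\mathcal D_{\rm col})\asymp\Gamma/n+n^{-1/2}$.*
2. *If $p\ge s^{1+\zeta}$ for a fixed $\zeta>0$, this rate is $R(n^{-1}\log p)^{1/2}$. It is attained by the natural lasso (2) with $\lambda=4\{n^{-1}\log(np)\}^{1/2}$, truncated to $[1,4]$.*
3. *If $p/s\to\infty$ and $\mathcal D$ satisfies (5), then*
$$
\mathcal R(\Theta_R,\mathcal D)=\{1+o(1)\}\,R\left\{\frac{\log(p/s)}{2n}\right\}^{1/2}.
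$$

Part 2 covers problems with far fewer variables than observations. For example, take $p=n^{0.9}$ and $R=n^{0.3}$. Least squares has error of order $n^{-1/2}$ for every fixed design. With feedback, no estimator improves on the order $n^{-0.2}(\log n)^{1/2}$ of the natural lasso.

**Proposition 9.** *Let $\Theta=\{\beta:\|\beta\|_0\le k,\ \|\beta\|_2\le1\}$, with $1\le k\le p$ and $k\log(ep/k)=o(n)$. Then*
$$
C=\{1+o(1)\}\,k\left(\log\frac pk+\frac12\log\frac nk\right).
$$
*If also $C/n^{1/2}\to\infty$ and $\mathcal D$ satisfies (5), then $n\mathcal R(\Theta,\mathcal D)$ is asymptotic to the same expression.*

Several questions remain. We have not determined the constant when $C\asymp n^{1/2}$, nor the constants for $\mathcal D_{\rm mean}$ and $\mathcal D_{\rm col}$. The exact constants rely on Gaussian errors. Our classes bound the design only from above, and a lower bound on $X^\top X$ might reduce the risk. Finally, the lower bounds use feedback in an essential way and make no claim about fixed designs.

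# Appendices

Throughout, $\|\cdot\|$ is the Euclidean norm. We use three standard facts about the channel $b\mapsto b+Z$ with compact input set $B$, and regard $\pi^*$ as a law on $B$.

- **(F1)** A maximizer $\pi^*$ in (3) exists, and $\mathrm{KL}\{N(b,I)\,\|\,\pi^**N(0,I)\}\le C$ for every $b\in B$ (Kemperman, 1974).
- **(F2)** Let $i$ be the information density under any input law. For every integer $M$ and $\gamma>0$, there is a code of $M$ words with maximal error probability at most $\mathrm{pr}(i\le\log M+\gamma)+e^{-\gamma}$ (Feinstein, 1954).
- **(F3)** For every input law, $v\mapsto I(b;v^{1/2}b+Z)$ is nondecreasing and concave (Guo et al., 2005). Consequently $u^2C(\Theta)\le C(u\Theta)\le C(\Theta)$ for $0<u\le1$.

## A Proof of Lemma 5

For $b\in B$, let $B_b=\{b'\in B:\|b'-b\|\le17\bar C^{1/2}\}$. With $\delta=b'-b$, define
$$
i_b(Z)=-\log\int_Be^{\delta^\top Z-\|\delta\|^2/2}\,\pi^*(db'),\qquad j_b(Z)=-\log\int_{B_b}e^{\delta^\top Z-\|\delta\|^2/2}\,\pi^*(db').
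$$
Thus $i_b$ is the information density, and $i_b\le j_b$.

**Lemma 10.** *For every $b\in B$, we have $E(j_b-C)_+\le\kappa\bar C^{2/3}$ and $\pi^*(B_b)\ge e^{-\kappa\bar C}$.*

*Proof.* Suppose that $B$ contained $\lceil e^{2\bar C}\rceil$ points at mutual distances exceeding $5\bar C^{1/2}$. By a union bound, nearest-point decoding would err with probability at most $1/4$. Fano's inequality would then give $C\ge3\bar C/2-\log2$, which is false. Hence $B$ can be partitioned into at most $e^{2\bar C}$ cells, each contained in a ball of radius $5\bar C^{1/2}$.

Consider a cell that is not contained in $B_b$. There is a unit vector $u$ with $u^\top\delta\ge7\bar C^{1/2}$ throughout the cell. The event $\mathcal E=\{u^\top Z\le3.5\bar C^{1/2}\}$ fails with probability at most $e^{-6\bar C}$. For each point of the cell,
$$
E\left(e^{\delta^\top Z-\|\delta\|^2/2}1_{\mathcal E}\right)=\mathrm{pr}\{u^\top(Z+\delta)\le3.5\bar C^{1/2}\}\le e^{-6\bar C}.
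$$
A union bound over cells and Markov's inequality give
$$
\mathrm{pr}\left(e^{-i_b}-e^{-j_b}>e^{-3\bar C}\right)\le2e^{-3\bar C}. \tag{7}
$$

By (F1), $E(i_b)\le C$. Since $E(e^{-i_b})=1$, it follows that $E(i_b)_+\le C+1$. Markov's inequality shows that $i_b\le C+1+\bar C^{2/3}$ with probability at least $\bar C^{-1/3}/2$. On this event $e^{-i_b}\ge e^{-2\bar C}$. Combining this with (7),
$$
\mathrm{pr}\left(j_b\le C+2+\bar C^{2/3}\right)\ge\bar C^{-1/3}/4 .
$$
In particular $\pi^*(B_b)>0$. The function $j_b$ is $17\bar C^{1/2}$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathrm{var}(j_b)\le289\bar C$. Chebyshev's inequality now yields $E(j_b)\le C+\kappa\bar C^{2/3}$, and the first claim follows. For the second, $\pi^*(B_b)=E(e^{-j_b})\ge e^{-E(j_b)}$. ∎

To prove Lemma 5, draw $b\sim\pi^*$. Then $E(i_b)=C$, so
$$
E|i_b-C|=2E(i_b-C)_+\le\kappa\bar C^{2/3}.
$$
Apply (F2) with $\gamma=C^{5/6}$ and $M=\lfloor\exp(C-2\gamma)\rfloor$. The maximal error probability tends to zero, so the words are distinct for large $n$. Fano's inequality gives $H(b\mid b+Z)=o(C)$. ∎

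## B Proof of Lemma 3 and Theorem 4

### B.1 Reduction to the excess code length

Define $e^{-\Lambda}$ as the expression in braces in (6), divided by $\sigma^{-n}e^{-\|\epsilon\|^2/2}$. This gives the identity in Lemma 3.

The design kernels cancel from likelihood ratios, so $e^{-\Lambda}$ is an average of likelihood ratios and has mean one. Hence $E(\Lambda_-)\le1$. For $\varsigma\in[\sigma,\sigma+1/n]$, the integrand in (6) is at least $e^{-1}$ times its value at $\varsigma=\sigma$. Restricting to this interval gives $\Lambda\le\Lambda_0+\log(2en)$, which proves Lemma 3.

Now let $z=\log(\hat\sigma^2_\Theta/\sigma^2)$. Truncation cannot increase $|z|$, and $|2\Lambda-C|\le C+2\Lambda_-+2(\Lambda-C)_+$. Therefore $|z|\le\min(\log4,\ C/n+\xi)$, where
$$
n\xi=\left|\|\epsilon\|^2-n\right|+2\Lambda_-+2(\Lambda-C)_+ .
$$
It follows that $|e^z-1|\le C/n+(C/n)^2+4\xi$. Taking expectations,
$$
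E\left|\frac{\hat\sigma^2_\Theta}{\sigma^2}-1\right|\le\frac Cn+\frac{C^2}{n^2}+\frac{8E(\Lambda_0-C)_+}{n}+\frac{\kappa}{n^{1/2}}. \tag{8}
$$

It remains to bound $E(\Lambda_0-C)_+$. In the rest of this appendix, $b=n^{1/2}\beta^*$ and $A=X/(\sigma n^{1/2})$, with rows $a_t^\top$. The exponent in $\Lambda_0$ is then $\epsilon^\top A\delta-\|A\delta\|^2/2$.

### B.2 The class $\mathcal D_{\rm mean}$

For any prior $\pi$ and any nonrandom probability measure $\mu$, Jensen's inequality gives
$$
\Lambda_0\le\mathrm{KL}(\mu\|\pi)+\mu\left(-\epsilon^\top A\delta+\|A\delta\|^2/2\right).
$$
Since $\epsilon^\top A\delta$ is a martingale sum, $E(\epsilon^\top A\delta)^2=E\|A\delta\|^2$. Hence
$$
E(\Lambda_0)_+\le\mathrm{KL}(\mu\|\pi)+1+\mu\left(E\|A\delta\|^2\right). \tag{9}
$$
Take $\mu$ to be $\pi^*$ conditioned on $B_b$. By Lemma 10, the right side is at most $\kappa\bar C$. Substitute this in (8). The term $C^2/n^2$ can be absorbed because the risk is at most 3.

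### B.3 The class $\mathcal D_{\rm gram}$

Here $A^\top A\preceq I$. Let $Z'\sim N(0,I_p)$ be independent of the data, and put $Z=A^\top\epsilon+(I-A^\top A)^{1/2}Z'$. For every $\delta\in\mathbb R^p$,
$$
E\left(e^{\delta^\top Z-\|\delta\|^2/2}\mid\mathcal F_n\right)=e^{\epsilon^\top A\delta-\|A\delta\|^2/2}.
$$
The right side has mean one, so $Z\sim N(0,I_p)$. The same identity and Jensen's inequality give $\Lambda_0\le E\{j_b(Z)\mid\mathcal F_n\}$. By Lemma 10, $E(\Lambda_0-C)_+\le\kappa\bar C^{2/3}$.

### B.4 The class $\mathcal D_{\rm reg}(L)$

We use a Lindeberg replacement argument, based on the following scalar estimate.

**Lemma 11.** *Let $\nu$ be a law on $\mathbb R$ with mean $\bar U$, and write $m_k=\nu(|U|^k)$. Let $Y=\nu(e^{\epsilon U-U^2/2})$ with $\epsilon\sim N(0,1)$. Then*
$$
-E\log Y\le\bar U^2/2+\kappa m_4,\qquad E\log^2Y\le\kappa(m_2+m_4).
$$

*Proof.* Jensen's inequality gives $-\log Y\le-\epsilon\bar U+m_2/2$. Also $(\log Y)_+\le2|Y^{1/2}-1|$, and $E(Y^{1/2}-1)^2\le-E\log Y\le m_2/2$. These facts prove the second claim. They also prove the first when $m_4\ge1/2$.

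Suppose that $m_4<1/2$, and let $Y'$ correspond to $\nu$ conditioned on $|U|\le1$. Then $Y\ge(1-m_4)Y'$. The conditioning changes $\bar U^2$ by $O(m_4)$ and at most doubles $m_4$. We may therefore assume $|U|\le1$. Taylor's theorem gives
$$
-\log Y\le-(Y-1)+\tfrac12(Y-1)^2-\tfrac13(Y-1)^3+\tfrac14(Y-1)^4\max(1,Y^{-4}).
$$
With $U_1,U_2,U_3$ independent draws from $\nu$,
$$
E(Y-1)^2=Ee^{U_1U_2}-1\le\bar U^2+m_4,
$$
$$
E(Y-1)^3=E\left(e^{U_1U_2+U_1U_3+U_2U_3}-3e^{U_1U_2}+2\right)=O(m_4).
$$
In the second line, the constant and linear terms of the exponentials cancel. The fourth-order term has mean $O(m_4)$, because $|Y-1|\le m_1(1+|\epsilon|)e^{|\epsilon|}$ and $Y\ge e^{-|\epsilon|-1/2}$. ∎

Put $h_t=n^{-1}\|E(x_tx_t^\top\mid\mathcal F_{t-1})\|_{\rm op}\le L^{1/2}/n$ and $v_t=1-\sum_{r\le t}h_r\ge0$. Both are $\mathcal F_{t-1}$-measurable. Define
$$
\Phi_t(v)=-E_Z\log\int_{B_b}\exp\left[\sum_{r\le t}\left\{\epsilon_ra_r^\top\delta-\frac{(a_r^\top\delta)^2}2\right\}+v^{1/2}\delta^\top Z-\frac{v\|\delta\|^2}2\right]\pi^*(db').
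$$
Then $\Phi_0(1)=E(j_b)$, and Jensen's inequality gives $\Lambda_0\le\Phi_n(0)\le\Phi_n(v_n)$. Write
$$
\Phi_t(v_t)-\Phi_{t-1}(v_{t-1})=S_t-S_t',
$$
where $S_t=\Phi_t(v_t)-\Phi_{t-1}(v_t)$ and $S'_t=\Phi_{t-1}(v_{t-1})-\Phi_{t-1}(v_t)$.

Let $\nu$ be the law of $\delta$ obtained by normalizing the measure inside $\Phi_{t-1}(v_t)$, and let $\bar\delta$ be its mean. Both depend only on $Z$ and $\mathcal F_{t-1}$. Lemma 11, applied to $U=a_t^\top\delta$, gives
$$
E(S_t\mid\mathcal F_{t-1})\le\frac{h_t}2E_Z\|\bar\delta\|^2+\frac{\kappa L\bar C^2}{n^2},\qquad E(S_t^2\mid\mathcal F_{t-1})\le\kappa\left(h_t\bar C+\frac{L\bar C^2}{n^2}\right).
$$

The term $S'_t$ is $\mathcal F_{t-1}$-measurable. It equals $E_Z\,\mathrm{KL}\{N(0,I)\|Q\}$, where $Q$ is the law of $h_t^{1/2}\delta+Z'$ with $\delta\sim\nu$. Apply the variational bound $\mathrm{KL}(P\|Q)\ge P(f)-\log Q(e^f)$ with $f(x)=-h_t^{1/2}\bar\delta^\top x$, followed by Hoeffding's lemma:
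$$
\mathrm{KL}\{N(0,I)\|Q\}\ge-\frac{h_t}2\|\bar\delta\|^2-\log\nu\left(e^{-h_t\bar\delta^\top\delta}\right)\ge\frac{h_t}2\|\bar\delta\|^2-\kappa h_t^2\bar C^2 .
$$

The leading terms cancel. Thus $\Phi_t(v_t)$ has total drift at most $\kappa L\bar C^2/n$, and its martingale part has variance at most $\kappa(\bar C+L\bar C^2/n)$. With Lemma 10, this yields
$$
E(\Lambda_0-C)_+\le\kappa\left(\bar C^{2/3}+L\bar C^2/n\right).
$$
Substitution in (8) completes the proof of Theorem 4. ∎

## C Proof of Theorem 6

### C.1 Preliminaries and an auxiliary law

Condition (4) gives $cJ^2\to0$. Since $C\gg n^{1/2}$, it also gives $J^2=o(n^{1/2})$. Moreover $\log(1+nd^2)=O(J+\log n)$. Hence
$$
J/K\to0,\qquad cK^2\to0,\qquad J\{1+\log(1+nd^2)\}=o(C). \tag{10}
$$
We take $n$ large throughout. Let $\Pi_V$ be the projection onto $V$. Algorithm 1 has the following properties.

- At all times, $\|\Pi_Vb\|^2\le\rho$ on the support of $\pi$.
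- A pruning requires $\rho>\eta C$ and halves $\rho$. So there are at most $J-1$ prunings, and $\mathrm{rank}(I-\Pi)\le J$.
- By Markov's inequality, each pruning removes mass at most $2/K$.
- At each sampling step,
$$
h\rho\le cK,\qquad h\le2v/(\eta n). \tag{11}
$$
In particular $v$ stays positive, so the values of $h$ sum to at most one.

Let $T\le n$ be the number of sampling steps, let $\mathcal Y=(a_t,y_t)_{t\le T}$, and let $\pi_{\rm end}$ be the final value of $\pi$. Let $\mathbb P_0$ be the law of $\mathcal Y$ under the first hypothesis. Let $\mathbb P_1$ be the law of $(b,\mathcal Y)$ under the second.

Define a third law $\mathbb Q$ as follows. Run the algorithm, drawing each $y_t$ from the density
$$
q_t(y)=\int\phi(y-a_t^\top b)\,\pi(db),
$$
where $\pi$ is the current distribution. At the end, draw $b\sim\pi_{\rm end}$. For $b$ in the support of $\pi_{\rm end}$, the updates give
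$$
M^{-1}\prod_{t\le T}\phi(y_t-a_t^\top b)=\omega\,\pi_{\rm end}(b)\prod_{t\le T}q_t(y_t), \tag{12}
$$
where $\omega\in[1-2J/K,1]$ is the product of the masses retained at the prunings. Thus $\mathbb P_1\ge(1-2J/K)\mathbb Q$, and $\mathrm{TV}(\mathbb P_1,\mathbb Q)\to0$.

We show below that $\mathrm{KL}(\mathbb Q\|\mathbb P_0)\to0$ as laws of $\mathcal Y$, and that $\mathbb Q(T<n)\to0$. When $T=n$, the record $\mathcal Y$ is the whole data set. These two statements and Pinsker's inequality therefore prove the theorem.

### C.2 The responses look like noise

Fix a sampling step and condition on the past. Write $a=h^{1/2}\Pi g$ with $g\sim N(0,I_p)$. For independent $b,b'\sim\pi$, put
$$
w=\Pi b,\qquad w'=\Pi b',\qquad\alpha=h\|w\|^2-c,\qquad\alpha'=h\|w'\|^2-c,\qquad\gamma=hw^\top w'.
$$
The choices of $\Pi$ and $h$ give $E(w)=0$ and $E(\alpha)=0$. By (11), $|\alpha|$, $|\alpha'|$ and $|\gamma|$ are at most $cK$, which tends to zero.

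Let $\phi_{1+c}$ be the $N(0,1+c)$ density, and let $\chi^2=E_a\int q_t^2/\phi_{1+c}-1$. We claim that
$$
\chi^2\le\kappa\left[E(\gamma^2)+\{E(\alpha^2)\}^2\right]. \tag{13}
$$
Gaussian integration, first in $y$ and then in $g$, gives $1+\chi^2=EF(\alpha,\alpha',\gamma)$, where
$$
F=\frac{1+c}{(1+2c)^{1/2}}\det\left\{I_2-\frac1{1+2c}\begin{pmatrix}-c&1+c\\1+c&-c\end{pmatrix}\begin{pmatrix}c+\alpha&\gamma\\\gamma&c+\alpha'\end{pmatrix}\right\}^{-1/2}.
$$
This function is smooth in $(c,\alpha,\alpha',\gamma)$ near the origin. At $\gamma=0$,
$$
F(\alpha,\alpha',0)=\left\{1-\frac{\alpha\alpha'}{(1+c)^2}\right\}^{-1/2}=1+\frac{\alpha\alpha'}{2(1+c)^2}+O(\alpha^2\alpha'^2).
$$
Let $f(\alpha,\alpha')=\partial_\gamma F(\alpha,\alpha',0)$. Then
$$
F(\alpha,\alpha',\gamma)=F(\alpha,\alpha',0)+\gamma\{f(\alpha,0)+f(0,\alpha')-f(0,0)\}+O(|\gamma\alpha\alpha'|+\gamma^2).
$$
Now $E(\alpha\alpha')=0$ and $E(\gamma\mid b)=E(\gamma\mid b')=0$. Also $|\gamma\alpha\alpha'|\le\gamma^2+\alpha^2\alpha'^2$. Taking expectations proves (13).

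Next we bound the right side of (13) by the squared increment of a bounded martingale. Controlling a posterior covariance through posterior increments is an idea used in stochastic localization (Eldan, 2013) and, for nonadaptive Gaussian measurements, by Reeves and Pfister (2019).

Call a run of sampling steps with no pruning in between an *epoch*. Within an epoch, $V$ and $\rho$ are constant. Put
$$
z=\rho^{-1/2}\Pi_Vb,\qquad\Psi(b)=(z,\ zz^\top,\ \|z\|^2).
$$
With the Frobenius norm on the matrix component, $\|\Psi\|^2\le3$. For a function $\psi$ of $b$, let $\Delta\psi$ be the change in $\pi(\psi)$ caused by the current reweighting. Under $\mathbb Q$, the process $\pi(\Psi)$ is a martingale within each epoch. There are at most $J$ epochs, so
$$
E_{\mathbb Q}\sum_{t\le T}\|\Delta\Psi\|^2\le3J. \tag{14}
$$
We have $\Pi=\Pi_V-uu^\top$, where $u$ is either zero or a unit vector in $V$. Hence $w=\rho^{1/2}\Pi z$ and $\|w\|^2=\rho(\|z\|^2-u^\top zz^\top u)$. Therefore
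$$
\|\Delta w\|^2\le\rho\|\Delta\Psi\|^2,\qquad(\Delta\alpha)^2\le2(h\rho)^2\|\Delta\Psi\|^2 .
$$

The current step of $\mathbb Q$ can be generated by drawing $b\sim\pi$ and setting $y=h^{1/2}g^\top w+\epsilon$. Then $\Delta w=E(w\mid g,y)$ and $\Delta\alpha=E(\alpha\mid g,y)$. Let $\Sigma=E(ww^\top)$. Conditioning on $b$, and using $h\rho\le1$, gives
$$
E\{(\Delta w)^\top y\Sigma g\}=h^{1/2}\mathrm{tr}(\Sigma^2),\qquad E\|y\Sigma g\|^2\le6\,\mathrm{tr}(\Sigma^2),
$$
$$
E(y^2\Delta\alpha)=E(\alpha^2),\qquad E(y^4)\le12 .
$$
By the Cauchy–Schwarz inequality,
$$
E(\gamma^2)=h^2\mathrm{tr}(\Sigma^2)\le6h\rho\,E\|\Delta\Psi\|^2,\qquad\{E(\alpha^2)\}^2\le24(h\rho)^2E\|\Delta\Psi\|^2 .
$$
Combine these bounds with (11), (13) and (14). The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
$$
\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le\kappa cKJ,
$$
which tends to zero by (10).

### C.3 The rule does not halt

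Let
$$
G(\pi,v)=H(b\mid v^{1/2}b+Z),\qquad b\sim\pi .
$$
This is the uncertainty that would remain if the unused budget were spent on the Gaussian channel. By Lemma 5, its initial value is $o(C)$. We show that its mean stays $o(C)$, whereas halting would make it of order $C$.

*Pruning steps.* The function $G$ is nonnegative, concave in $\pi$ and at most $\log M$. Hence a pruning increases it by at most $2K^{-1}\log M$. By (10), the total increase is $o(C)$.

*Sampling steps.* Let $Y=(v-h)^{1/2}b+Z$ and $Y'=h^{1/2}b+Z'$, with independent noises. Observing both is equivalent to observing $v^{1/2}b+Z$. The conditional mean of the change in $G$ is therefore
$$
H(b\mid Y,a,y)-H(b\mid Y,Y')=I(b;Y'\mid Y)-I(b;y\mid Y,a).
$$
Let $\nu$ be the law of $b$ given $Y$, and let $S$ be its covariance matrix. The first information is at most $hE\,\mathrm{tr}(S)/2$.

For the second, put $U=a^\top\{b-\nu(b)\}$. Given $(Y,a)$, the information equals
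$$
\nu(U^2)/2-\mathrm{KL}\{\text{law of }U+\epsilon\ \|\ N(0,1)\}.
$$
The divergence is at most the corresponding $\chi^2$ divergence, which is $(\nu\otimes\nu)(e^{UU'}-1-UU')$. For fixed $(Y,b,b')$, the variables $U$ and $U'$ are centred Gaussian functions of $a$, with variances at most $4h\rho$. After averaging over $a$, the divergence is thus at most $\kappa c^2K^2$. Consequently
$$
I(b;y\mid Y,a)\ge hE\,\mathrm{tr}(\Pi S)/2-\kappa c^2K^2 .
$$

Comparing the posterior mean with the estimator $(v-h)^{-1/2}Y$ gives $E\,\mathrm{tr}\{(I-\Pi)S\}\le J/(v-h)$. By (11), the mean change in $G$ is at most
$$
\frac{hJ}{2(v-h)}+\kappa c^2K^2\le\frac{2J}{\eta n}+\kappa c^2K^2 .
$$
Sum over at most $n$ steps, and use (10) and $nc\le2C$. The final value of $G$ satisfies
$$
E_{\mathbb Q}(G_{\rm end})=o(C). \tag{15}
$$

*The final entropy.* By (12),
$$
\begin{aligned}
-\log\pi_{\rm end}(b)={}&\log M+\log\omega-\frac T2\log(1+c)-\sum_{t\le T}\log\frac{\phi_{1+c}(y_t)}{q_t(y_t)}\\
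&-\frac12\sum_{t\le T}\left(\frac{y_t^2}{1+c}-1\right)+\frac12\sum_{t\le T}\left\{(y_t-a_t^\top b)^2-1\right\}.
\end{aligned}
$$
The exponential of the first sum has mean one under $\mathbb Q$. That sum is therefore at most $n^{1/2}$ with probability tending to one. The second and third sums are stopped martingales with variance at most $2n$, under $\mathbb P_0$ and $\mathbb P_1$ respectively. Both laws are within $o(1)$ of $\mathbb Q$ in total variation, so both sums are $O_P(n^{1/2})$ under $\mathbb Q$.

Since $nc/2=(1-\eta)C$ and $C\gg n^{1/2}$, we obtain $-\log\pi_{\rm end}(b)\ge0.9\eta C$ with $\mathbb Q$-probability tending to one. This variable is nonnegative, and its conditional mean given $\mathcal Y$ is $H(\pi_{\rm end})$. Hence
$$
\mathbb Q\{H(\pi_{\rm end})\ge0.8\eta C\}\to1. \tag{16}
$$

*Conclusion.* If $T<n$, the algorithm halted with $v\tau\le\eta C$. Split the channel into the range and the kernel of $\Pi$, and apply the Gaussian maximum entropy bound to each part. For $b\sim\pi_{\rm end}$,
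$$
I(b;v^{1/2}b+Z)\le\frac{v\tau}2+\frac J2\log(1+nd^2)\le0.6\eta C .
$$
On the event in (16), halting therefore implies $G_{\rm end}\ge0.2\eta C$. By (15) and Markov's inequality, $\mathbb Q(T<n)\to0$. ∎

## D Proof of Theorem 1 and Corollaries 2 and 7

### D.1 Membership of the design classes

Under Algorithm 1, $x_t$ is conditionally $N(0,nh_t\Pi_t)$, with $\sum_th_t\le1$ and $nh_t\le2/\eta$. The rule thus belongs to $\mathcal D_{\rm reg}(12/\eta^2)$, and hence to $\mathcal D_{\rm mean}$.

For the other two classes, let $A$ have rows $a_t^\top$. For a unit vector $u$ and $\lambda=\eta^2n/8$,
$$
E\left\{e^{\lambda(a_t^\top u)^2}\mid\mathcal F_{t-1}\right\}\le(1-2\lambda h_t)^{-1/2}\le e^{\lambda h_t(1+\eta/2)}.
$$
Hence $\mathrm{pr}(\|Au\|^2>1+\eta)\le e^{-\eta^3n/16}$ at every parameter value.

If $\log p=o(n)$, a union bound shows that all columns of $A$ have norm at most $(1-\eta)^{-1}$, with probability tending to one. If $p=o(n)$, a union bound over an $\eta/2$-net of the sphere, of size at most $(5/\eta)^p$, gives the same bound for $\|A\|_{\rm op}$.

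Now run Algorithm 1 for the set $(1-\eta)(\Theta-\beta_0)$, and multiply its rows by $1-\eta$. Set all rows to zero from the first time that the Gram or column constraint would fail. The resulting rule lies in $\mathcal D_{\rm gram}$ or $\mathcal D_{\rm col}$, and the truncation occurs with probability $o(1)$. By (F3), the conclusion of Theorem 6 holds for this rule with a variance gap $c\ge2(1-\eta)^3C/n$.

### D.2 Proof of Theorem 1

Every real $x$ satisfies $|x-1|+|x/(1+c)-1|\ge c/(1+c)$. Theorem 6 therefore bounds the maximum risk of any estimator below by $\{1-o(1)\}c/2$. Since $\eta$ is arbitrary,
$$
\mathcal R(\Theta,\mathcal D)\ge\{1-o(1)\}C/n \tag{17}
$$
whenever (4) holds and $C/n^{1/2}\to\infty$. By D.1, this applies to the classes in (5), to $\mathcal D_{\rm mean}$, and to $\mathcal D_{\rm col}$ when $\log p=o(n)$. Together with Theorem 4, it proves part 2.

All four classes contain the design $X=0$. Comparing $\sigma^2=1$ with $\sigma^2=1+n^{-1/2}$ under this design gives $\mathcal R\gtrsim n^{-1/2}$. Every subsequence has a further subsequence along which $C/n^{1/2}$ is bounded or tends to infinity. The last bound, (17) and Theorem 4 thus prove part 1. ∎

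### D.3 Proof of Corollary 2

The upper bound follows from Theorem 4 and truncation. By Theorem 1, it remains to rule out $\mathcal R\to0$ along a subsequence on which $C/n$ is bounded away from zero.

Suppose that this happens, and put $r=\max(\mathcal R^{1/2},n^{-1/4})$. By (F3), $C(u\Theta)$ is continuous in $u\in(0,1]$, and it is at most $nu^2d^2/2$. We can therefore choose $u\le1$ with $C(u\Theta)=rn$. Apply Theorem 6 to $u\Theta$ and multiply the rows by $u$. This gives $\mathcal R\ge\{1-o(1)\}r$, a contradiction. ∎

### D.4 Proof of Corollary 7

For part 1, the estimator equals $1+c+o_P(c)$ under the first hypothesis of Theorem 6. It then does so under the second as well. Its maximum risk is thus at least $\{1-o(1)\}c$, and $\eta$ is arbitrary.

For part 2, let $\pi$ be the uniform mixture of the capacity-achieving priors of the listed sets. Use $\tilde\sigma^2_\pi$ truncated to $[1,4]$. Mixing increases $\Lambda_0$ by at most $n^{1/2}$. Repeat the argument leading to (8), using $|2\Lambda|\le2C+2\Lambda_-+2(\Lambda-C)_+$, and apply B.3 or B.4. For a listed singleton, $\Lambda_0\le n^{1/2}$ directly. ∎

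## E Proof of Theorem 8 and Proposition 9

In the scale $b=n^{1/2}\beta$, the set $\Theta_R$ becomes $\{\|b\|_1\le s\}$. The assumptions of Theorem 8 imply $\log p=o(n)$.

### E.1 Lower bounds and capacity for the $\ell_1$ ball

By passing to subsequences, we may assume that $p/s$ is bounded or tends to infinity.

Suppose first that $p/s$ is bounded. The cube $\{\|\beta\|_\infty\le R/p\}$ lies in $\Theta_R$ and has diameter at most 2. By the entropy power inequality and the maximum entropy bound, its capacity lies between
$$
\frac p2\log\left(1+\frac{2s^2}{\pi ep^2}\right)\qquad\text{and}\qquad\frac p2\log\left(1+\frac{s^2}{p^2}\right).
$$
Both expressions are of order $\Gamma$.

Suppose next that $\ell=\log(p/s)\to\infty$. Put $\theta=(2\ell)^{1/2}+\ell^{1/4}$ and $k=\lfloor s/\theta\rfloor$. Since $s^2\ge n\gg\ell$, we have $k\to\infty$. Take $k$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates, and in each block set one uniformly chosen coordinate of $b$ to $\theta$.

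The largest observation in a block identifies that coordinate with probability tending to one. By Fano's inequality, this subset has capacity
$$
\{1-o(1)\}k\ell=\{1-o(1)\}s(\ell/2)^{1/2}.
$$
Its diameter in the scale of $\beta$ is bounded, because $k\theta^2=O(\Gamma)=o(n)$.

In both cases the subset satisfies (4). Appendix D.2 now gives the lower bounds in parts 1 and 3.

For the upper bound in part 3, let $Q$ be the mixture of $N(0,1)$ and the standard Cauchy law, with weight $s/p$ on the latter. Bounding $Q$ below by each component in turn gives, for large $n$,
$$
\mathrm{KL}\{N(u,1)\|Q\}\le\min\left\{\frac{u^2}2+\frac{2s}p,\ \ell+\log(2+u^2)\right\}\le|u|\left\{(\ell/2)^{1/2}+1\right\}+\frac{2s}p .
$$
The last step uses the first term when $u^2\le2\ell$ and the second otherwise. Summing over coordinates yields $C\le s(\ell/2)^{1/2}+3s$. Theorem 4 completes part 3.

### E.2 Upper bounds under column normalization

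For part 1 we use Maurey's random rounding. Put $\theta=\{\log(e+p/s)\}^{1/2}$ and $q=s/(s+p)$. Let $\pi$ be the law on $\theta\mathbb Z^p$ with mass proportional to $q^{\|z\|_1}$ at $\theta z$.

Let $\mu$ round the coordinates of the true $b$ to neighbouring multiples of $\theta$, independently and without bias. Rounding preserves the mean absolute value of each coordinate, so
$$
\mathrm{KL}(\mu\|\pi)\le p\log(1+2s/p)+(s/\theta)\log(1+p/s)\le\kappa\Gamma .
$$
The rounding errors are independent and centred, and the columns of $A=X/(\sigma n^{1/2})$ have norm at most one. Hence
$$
\mu(\|A\delta\|^2)\le\min(\theta s,\,p\theta^2)\le\kappa\Gamma .
$$
By (9) and Lemma 3, $\tilde\sigma^2_\pi$ truncated to $[1,4]$ has risk at most $\kappa(\Gamma/n+n^{-1/2})$. This proves part 1.

For part 2 we use the following deterministic result of Yu and Bien (2019; Lemma 2 of the arXiv version). If $\lambda\ge\sigma\|X^\top\epsilon\|_\infty/n$, then
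$$
\left|\hat\sigma^2_\lambda-\sigma^2\|\epsilon\|^2/n\right|\le2\lambda\|\beta^*\|_1 .
$$
For a rule in $\mathcal D_{\rm col}$, the exponential martingale gives $E\exp(uX_j^\top\epsilon)\le\exp(nu^2/2)$ for all real $u$. The condition on $\lambda$ therefore fails with probability at most $2p\,e^{-n\lambda^2/8}\le2/n^2$. The truncated estimator has risk at most $2\lambda R+\kappa n^{-1/2}$.

When $p\ge s^{1+\zeta}$, the quantities $\log(np)$, $\log p$ and $\log(ep/s)$ are of the same order. This proves part 2. ∎

### E.3 Proof of Proposition 9

Conditioning on a set of $k$ coordinates that contains the support gives
$$
C\le\log\binom pk+\frac k2\log(1+n/k).
$$

For the reverse bound, take $k$ blocks of $\lfloor p/k\rfloor$ coordinates. In each block, independently, give one uniformly chosen coordinate of $b$ a value uniform on $[(n/k)^{1/2}/2,\ (n/k)^{1/2}]$. Since $n/k\gg\log(ep/k)$, its position is identified with probability tending to one. Fano's inequality for the position and a differential entropy bound for the value show that each block carries information at least
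$$
\{1-o(1)\}\log(p/k)+\tfrac12\log(n/k)-O(1).
$$
Terms of order $k$ are negligible because $n/k\to\infty$, so the formula for $C$ follows. Finally, $d\le2$ and $C=o(n)$, so Theorem 1 applies. ∎
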